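# Vanishing or polynomial loss in heterogeneous asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous multiplayer bandits, many devices transmit at random times over $K$ channels. Identical devices can be handled efficiently, with constant or logarithmic regret. For heterogeneous devices, computing the best assignment is NP-hard, and the best known efficient guarantee gives up a constant fraction of a reward that can be of order $K$ per round.

We determine how much an efficient algorithm must give up when both activation probabilities and channel means depend on the device. The answer is governed by the number $D$ of parameters describing a device. For $D\ge3$, the optimal loss per round is $K^{1-2/D+o(1)}$: we give an algorithm that achieves it, and prove that any smaller exponent is NP-hard. For $D=2$, the loss is $\mathcal O(\log^2K)$. For $D=1$, where only the activation probabilities differ, the total loss can be made smaller than any fixed $\varepsilon>0$, whatever the size of the network. The same exponents govern the regret of polynomial-time learners. For $D=1$, we obtain an efficient no-regret algorithm whose instance-dependent regret is constant or logarithmic.

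## 1 Introduction

In multiplayer bandits, $M$ players pull arms simultaneously, and players who pull the same arm collide and earn nothing (see Boursier and Perchet, 2024). The arms model radio channels. Channel quality depends on the device, so the means are often allowed to depend on the player (Bistritz and Leshem, 2018). When all players transmit at every round, this causes no computational difficulty, because the best assignment is a maximum-weight matching.

Devices in the Internet of Things are numerous and transmit only occasionally. In the asynchronous model (AMMAB) of Bonnefoi et al. (2017), each player is active with some probability, and good assignments put several players on each arm. Richard, Boursier and Perchet (2023) proved that identical players can achieve logarithmic regret, and constant regret if the optimum uses every arm. They left heterogeneous players open, and identified the lack of an efficient maximization scheme as the first obstacle.

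Arroues-Paykin, Boursier and Perchet (2026) then showed that the maximization is NP-hard as soon as activation probabilities differ, and that a greedy rule earns a fraction $1/\sqrt e$ of the optimum. This leaves a basic question: how much reward does heterogeneity really cost an efficient algorithm?

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $\|\cdot\|$. Inputs are rational, and $|I|\ge M+K$ is the input size. Unless stated otherwise, the constants in $\mathcal O(\cdot)$ and the degrees of polynomials depend only on the dimension $D$ defined below.

**Setting and assumptions.** There are $K\ge2$ arms. At each round, a central entity chooses an assignment $S=(S_1,\dots,S_K)$ of disjoint subsets of $[M]$. Unassigned players stay silent. Each player $i$ is then active independently with probability $p_i\in(0,1]$. If she is the only active player of $S_k$, she earns an independent reward in $[0,1]$ with mean $\mu_{ik}$.

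The central entity knows the $p_i$ but not the means. It observes the rewards and which arms had exactly one active player. The value of an assignment and the regret are
$$
V(S)=\sum_{k=1}^K\sum_{i\in S_k}\mu_{ik}\,p_i\prod_{j\in S_k\setminus\{i\}}(1-p_j),
\qquad
R_T=\sum_{t=1}^T\big(V^*-V(S(t))\big),
$$
where $V^*=\max_SV(S)$. The *loss* of $S$ is $V^*-V(S)$. The *load* of a set of players is the sum of their $p_i$. A learner is *efficient* if it computes round $t$ in time polynomial in $|I|$ and $t$.

**Assumption 1.1 (Dimension $D$).** The vectors $(\mu_{i1},\dots,\mu_{iK})$, $i\in[M]$, lie in an affine subspace of dimension $D-1$.

A player is thus described by $D$ numbers, one of which is $p_i$. We treat $D$ as a constant, and the learner is not told the subspace.

- The case $D=1$ is the heterogeneous model of the two papers above.
- The case $D=2$ includes means that are the product of a device gain and a channel quality.
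- Larger $D$ covers linear models with $D-1$ device features.

**Contributions.** Let $e_D=\max(0,1-2/D)$. We prove that $e_D$ is the exact exponent of the loss achievable in polynomial time (Theorems 3.1 and 4.1).

| Dimension | Loss achieved in polynomial time | NP-hard loss, for any $\gamma>0$ |
|---|---|---|
| $D=1$ | any fixed $\varepsilon>0$ | $K^{-\gamma}$ |
| $D=2$ | $\mathcal O(\log^2K)$ | $K^{-\gamma}$ |
| $D\ge3$ | $\mathcal O(K^{1-2/D}\log^{2/D}K)$ | $K^{1-2/D-\gamma}$ |

These losses are summed over all arms. They do not depend on $M$, and they require no condition on the $p_i$. For comparison, $V^*$ is of order $K$ whenever the total load is of order $K$ and the means are bounded away from zero.

The results carry over to learning (Proposition 3.2). For $D=1$, an efficient learner has average regret below any fixed $\varepsilon$ after a number of rounds polynomial in $K$. For $D\ge3$ this is impossible unless NP = RP, and over polynomial horizons the best regret per round has exponent $1-2/D$.

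## 2 Related work

**Asynchronous multiplayer bandits.** Dakdouk (2022) studied heterogeneous activation probabilities and conjectured NP-hardness. Arroues-Paykin et al. (2026) proved the conjecture by a reduction from 3-Partition. They obtained the ratios $1/\sqrt e$ and $e^{-\max_ip_i}$, and the corresponding approximate-regret bounds through Wang and Chen (2017). These works assume $D=1$. Our lower bound also starts from 3-Partition, but has to fit many non-interacting copies of it into $D$ dimensions. For congestion games with arbitrary player-specific utilities, Blumrosen and Dobzinski (2007) give constant-factor approximations.

**Additive guarantees in packing and scheduling.** The scheme of grouping items, solving a configuration program and recursing on its fractional part is due to Karmarkar and Karp (1982). The closest result to ours is by Chen, Tao and Verschae (2022). They use this scheme to obtain additive error $\mathcal O(\log^2m)$ for normalized instances of $\ell_q$ load balancing on $m$ identical machines, and they also exploit the second-order effect of rounding on a smooth objective. Their jobs are described by a single number.

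Buchem et al. (2021) give schemes with a small additive error on the load of each machine, using a relaxation with integral slots and fractional jobs. Our last step for $D=1$ borrows that idea, together with the use of few integer variables (Jansen, 2010).

**Monotone sets.** Minty (1962) observed that a monotone set of pairs $(x,s)$ is parametrized in a Lipschitz way by $x+s$. McCann, Pass and Warren (2012) applied this to optimal transport, and a similar device underlies Dudley's (1974) approximation of convex bodies. We use it to decide which players can be merged.

## 3 Slope Averaging, an efficient algorithm for heterogeneous AMMAB

### 3.1 Description

We first suppose that the means are known.

**Normal form.** Among the players' mean vectors, find by enumeration a simplex of maximal volume in their affine hull, with vertices $i_1,\dots,i_D$. By Cramer's rule, all barycentric coordinates lie in $[-1,1]$. Put $\theta_k=(\mu_{i_1k},\mu_{i_2k}-\mu_{i_1k},\dots,\mu_{i_Dk}-\mu_{i_1k})$, padding with zeros if the hull has smaller dimension. Then
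$$
\mu_{ik}=\langle\theta_k,u_i\rangle,\qquad \theta_k\in[-1,1]^D,\qquad u_i\in\{1\}\times[-1,1]^{D-1}. \tag{1}
$$
Player $i$ is represented by $x_i=p_iu_i$, whose first coordinate is $p_i$. For a list $L$ of players, let
$$
q(L)=\prod_{i\in L}(1-p_i),\qquad z(L)=\sum_{i\in L}x_i\prod_{j\in L\setminus\{i\}}(1-p_j).
$$
An arm $\theta$ carrying $L$ has value $F(\theta,L)=\langle\theta,z(L)\rangle$. This is affine in each of the vectors separately.

**Types and classes.** Players and arms are both called *items*. An instance is a list of item *types* $a$, each with a vector $x_a$ and an integer multiplicity $b_a$. The vector of an arm is its $\theta$.

The algorithm has a parameter $\delta$. We take $\delta=1$ if $D\ge2$, and a small power of $1/4$ if $D=1$.

- The *scale* $\sigma$ of a player is the power of two such that $p\in(\sigma,2\sigma]$. Her *class* records $\sigma$ and which of $1/\delta$ equal subintervals of $(\sigma,2\sigma]$ contains $p$.
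- An arm has scale $1$. Its class records which of $1/\delta$ equal subintervals of $[-1,1]$ contains its first coordinate.

Each class is thus a convex set of vectors, of diameter $\mathcal O(\delta\sigma)$. A player is *large* if $p>\delta^2$, and *small* otherwise.

**The relaxation.** A *configuration* $C$ consists of an arm type and a list of player types, repetitions allowed, whose scales sum to at most $1$. Its load is at most $2$. Let $C(a)$ be the number of occurrences of type $a$ in $C$, and $m(C)$ the load of its small players.

A *label* $\lambda$ specifies an arm class, a number of players for each large class, and a target $m_\lambda\in\{\delta,2\delta,\dots,1\}$. A configuration *fits* $\lambda$ if it has this arm class and these numbers of large players. It then has the score
$$
G_\lambda(C)=F(C)-\kappa\,\big(|m(C)-m_\lambda|-\delta\big)_+^2,
$$
where $\kappa$ is an absolute constant fixed in Lemma A.6. When $\delta=1$ there is a single label and $G_\lambda=F$, so labels matter only for $D=1$.

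For integer counts $\mathbf n=(n_\lambda)$, let $\mathrm{LP}(I,\mathbf n)$ be the maximum of $G(y)=\sum y_{\lambda,C}G_\lambda(C)$ over $y\ge0$, indexed by the pairs where $C$ fits $\lambda$, subject to
$$
\sum_Cy_{\lambda,C}=n_\lambda,\qquad
U_a:=\sum_{\lambda,C}y_{\lambda,C}\,C(a)\le b_a,\quad\text{with equality for arms.} \tag{2}
$$
The *slope* $s_a\in\mathbb R^D$ of a type with $U_a>0$ is the gradient of $G_\lambda(C)$ with respect to one occurrence of $a$, averaged over all occurrences with weights $y_{\lambda,C}/U_a$. The type is *saturated* if $U_a=b_a$.

For an instance with $n$ arms, let $h=h(n)$ be the smallest power of two with
$$
h\ge c_1\Big(\frac{\log n}{\delta n}\Big)^{1/D},
$$
where $c_1\ge2$ is a large constant. If $D\ge2$, let $n_0\ge2$ be a constant such that $h(n)\le1$ for $n\ge n_0$. If $D=1$, let $n_0=\delta^{-3/2}$, which has the same property for small $\delta$.

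**Algorithm 1 (Slope Averaging).**

1. Add arms of mean zero until $K\ge n_0$. Standardize the rarely active players (Lemma A.2), and choose the best integer counts $\mathbf n$ (Lemma A.3).
2. While $n\ge n_0$ arms remain:
   - Standardize the rarely active players, solve (2), and discard the unused types.
   - Group the types that have the same class, the same saturation status, and whose points $x_a/(\delta\sigma_a)+2\kappa x_a+s_a$ lie in the same cell of a grid of side $h(n)$.
   - Replace every item by the mean vector of its group.
   - Move to a vertex $y$ of the resulting program. Set aside $\lfloor y_{\lambda,C}\rfloor$ copies of each configuration, and remove their items and label counts.
3. If $D=1$, fill the remaining arms by a matching (Lemma A.6). Otherwise leave them empty.
4. Undo the replacements in reverse order.

### 3.2 Loss and regret bounds

Let $\rho_2(K)=\log^2K$, and $\rho_D(K)=K^{1-2/D}\log^{2/D}K$ for $D\ge3$.

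**Theorem 3.1 (Upper bound on the loss).** *Consider any instance of the form (1).*

1. *If $D\ge2$, Slope Averaging runs in polynomial time and has loss $\mathcal O(\rho_D(K))$.*
2. *If $D=1$, then for every $\varepsilon>0$ and a suitable $\delta$, it has loss at most $\varepsilon$. It runs in time $f(\varepsilon)\,\mathrm{poly}(|I|)$, where $f$ is computable and the polynomial does not depend on $\varepsilon$.*

*Proof sketch (see proof in Appendix A).* If there are at most $n/4$ types, a vertex of (2) settles half of the $n$ arms. Reducing to that many types moves each vector by roughly $h\approx n^{-1/D}$, so the direct bound on the cost is $nh$.

Averaging within a group has no first-order cost if all its members have the same slope. We therefore want groups in which both the vectors and the slopes are close, which looks like a clustering problem in dimension $2D$. However, duality makes the slopes monotone in the vectors, so the pairs $(x_a,s_a)$ occupy only about $h^{-D}$ cells. The cost drops to $nh^2\approx n^{1-2/D}$.

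For $D\ge3$, the first iteration dominates the total cost. For $D=1$ the last one does, so we stop while many arms remain. The integer counts, preserved throughout, then allow us to fill these arms without giving up any of them. ∎

**Proposition 3.2 (Upper bounds on the regret).**

1. *For $D\ge2$, an efficient learner satisfies $\mathbb E[R_T]\le\mathcal O(T\rho_D(K))+\mathrm{poly}(M,K)$.*
2. *For $D=1$, there are a sequence $\varepsilon_t\to0$, independent of the instance, and an efficient learner such that*
$$
\mathbb E[R_T]\le\sum_{t\le T}\varepsilon_t+\mathcal O\big(K\sqrt{T\log(KT)}\big).
$$
*On each fixed instance, the same learner has regret $\mathcal O(\log T)$, and $\mathcal O(1)$ if every optimal assignment uses all the arms. The constants in these last two bounds depend on the instance.*

The proof, in Appendix C, combines Theorem 3.1 with standard bandit arguments.

## 4 Lower bound

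**Theorem 4.1 (The exponent is optimal).** *Fix $D\ge1$ and $\gamma>0$.*

1. *Unless P = NP, no polynomial-time algorithm has loss $\mathcal O(K^{e_D-\gamma})$ on all instances of dimension $D$, even when the means are known.*
2. *Unless NP = RP, no efficient learner satisfies $\mathbb E[R_T]\le\mathcal O(TK^{e_D-\gamma})+\mathrm{poly}(|I|)\,T^{1-\alpha}$ on all these instances, for any $\alpha>0$.*

*Proof sketch (see proof in Appendix B).* We take a grid of spacing $h$ in the space of players. Near each of its roughly $h^{-D}$ points, we place a small copy of one 3-Partition instance, with its own arms. A strongly convex price function shows that exchanging players between copies cannot help. If the instance has no solution, each copy loses about $h^2$, up to a factor polynomial in the size of that instance. The total is about $h^{2-D}\approx K^{1-2/D}$. ∎

For $D\ge2$ the hard instances are not degenerate. They have $M=3K$, all $p_i$ close to $0.3$, and all means in $[1/4,3/4]$.

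## 5 Conclusion, open problems and future work

For every fixed dimension, the loss that heterogeneity imposes on efficient algorithms has exponent $\max(0,1-2/D)$. Heterogeneous activation probabilities alone are compatible with efficient no-regret learning. Two further parameters per device rule it out.

In the critical case $D=2$ we determine the exponent, but not whether a bounded or vanishing loss is achievable. The running times are also far from practical. The degree of the polynomial grows with $D$, and $f(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$. As a result, $\varepsilon_t$ decreases very slowly and the instance-dependent constants in Proposition 3.2 are large. Finally, the algorithms are centralized, although the lower bound also applies to decentralized ones.

## A Analysis of Slope Averaging

This appendix uses only (1), and not the nonnegativity of the means. "Efficiently" means in time $f(\delta)\,\mathrm{poly}(|I|)$ for some computable $f$.

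### A.1 Useful bounds

**Lemma A.1.**

1. *Players can be removed efficiently from any assignment so that every arm has load at most $1$ and the value does not decrease.*
2. *The gradient of $F$ with respect to any one item is $\mathcal O(1)$. If the items move by vectors $\Delta_a$, the first-order expansion of $F$ has error $\mathcal O((\sum_a\|\Delta_a\|)^2)$. The same holds for $G_\lambda$ when the items of a configuration move within their classes.*
3. *Let $A$ be a list of players with $p_i\le\tau$, load $m=\mathcal O(1)$ and sum $X=\sum_{i\in A}x_i$. For any list $L$,*
$$
F(\theta,L\cup A)=e^{-m}\langle\theta,\,z(L)+q(L)X\rangle+\mathcal O(\tau).
$$
*Hence replacing $A$ by another such list with sum $X'$ changes $F$ by $\mathcal O(\tau+\|X-X'\|)$.*
4. *Consider players with $p_i\le\tau$ and total load $m$, and nonnegative targets whose sum is at most $m+\tau$. One can form disjoint sets of players whose loads are within $2\tau$ of the targets.*

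*Proof.* (1) Fix an arm and omit $\theta$. Let $c_j$ be the expected reward of player $j$, so that $F(L)=\sum_jc_j$ and $F(L)=(1-p_j)F(L\setminus j)+c_j$. If $F(L)\le0$, empty the arm. Otherwise remove players as long as this increases $F$. At the end, $F(L\setminus j)\le F(L)$ for every $j$, so $p_jF(L)\le c_j$. Summing over $j$ gives $\sum_jp_j\le1$.

(2) For any list $R$, both $q(R)$ and $\|z(R)\|_\infty$ are at most $1$. If $R$ is $L$ without players $i$ and $j$, then
$$
z(L)=(1-p_i)(1-p_j)z(R)+\big((1-p_j)x_i+(1-p_i)x_j\big)q(R).
$$
So all first and second partial derivatives of $F$ are $\mathcal O(1)$, whatever the length of $L$. The penalty in $G_\lambda$ has a bounded and $2\kappa$-Lipschitz derivative in $m(C)$.

(3) We have $|q(A)-e^{-m}|\le\sum_{i\in A}p_i^2\le\tau m$, and omitting one factor changes $q(A)$ by at most $\tau$. Thus $z(A)=e^{-m}X+\mathcal O(\tau)$. Conclude with $z(L\cup A)=z(L)q(A)+q(L)z(A)$, noting that $m$ is the first coordinate of $X$.

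(4) Order the players. End the $k$-th set as soon as the cumulative load reaches the sum of the first $k$ targets, or when no player is left. Each cumulative load is then within $\tau$ of the corresponding cumulative target. ∎

We apply part 1 before each conversion of an assignment below, so that its loads are at most $1$.

### A.2 Rarely active players

For an instance with $n\ge n_0$ arms, let $\tau$ be the largest power of two not exceeding $n^{-2D}$. Note that $\tau\le\delta^2$.

**Lemma A.2 (Standardization).** *One can efficiently build an instance $I'$ with the same arms, no more players, and all $p_i\ge\tau$, such that:*

- *$\mathrm{LP}(I',\mathbf n)\ge\mathrm{LP}(I,\mathbf n)-\mathcal O(1/n)$ for all feasible counts $\mathbf n$;*
- *any assignment of $I'$ converts efficiently into one of $I$, losing $\mathcal O(1/n)$.*

*Proof.* Cut $\{1\}\times[-1,1]^{D-1}$ into $\mathcal O(n^{2D-2})$ cubes of side $n^{-2}$. For each cube, consider the players with $p_i\le\tau$ and $u_i$ in the cube, and let $m$ be their load. Replace them by $\lceil m/\tau\rceil$ players with vector $\tau u$, where $u$ is a corner of the cube.

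In a configuration, replace the removed players of a cube, of load $m'$, by $\lfloor m'/\tau\rfloor$ new ones. The new players have scale $\tau/2$, whereas the old scales sum to at least $m'/2$. The result is therefore a configuration, and it fits the same labels. The total usage of the new type is at most $m/\tau$, so (2) still holds.

The sum of the vectors concerned changes by $\mathcal O(n^{-2}+\tau n^{2D-2})=\mathcal O(n^{-2})$. By Lemma A.1(3), and since the penalty is Lipschitz, the score changes by $\mathcal O(n^{-2})$. The total weight of the configurations is $n$, which proves the first claim.

Conversely, apply Lemma A.1(4) in each cube, taking as targets the loads of the new players on the different arms. The value of each arm again changes by $\mathcal O(n^{-2})$. ∎

After standardization, all scales are at least $\tau/2$. There are $\mathcal O(\delta^{-1}\log n)$ classes, and a configuration has at most $2/\tau$ players.

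### A.3 Solving the relaxation

**Lemma A.3.** *Let $I$ be standardized and put $\eta=\delta\tau/n^2$. There are scores $\tilde G_\lambda$ with $|\tilde G_\lambda-G_\lambda|\le\eta$ for which an exact optimum of (2) can be computed efficiently. This remains true if we also maximize over the integer counts.*

*Proof.* Build a configuration by choosing a label and an arm type, and then appending players one at a time. Appending $x$, with first coordinate $p$, maps $(q,z)$ to $((1-p)q,\,(1-p)z+qx)$.

Keep track exactly of the sum of the scales and of the number of players in each large class. Keep track of $(q,z,m)$ approximately, rounding each coordinate to a multiple of $\eta'$ after each step. There are at most $2/\tau$ steps, so the errors on $q$ and $m$ are $\mathcal O(\eta'/\tau)$. The same holds for $z$, because the load is at most $2$. Define $\tilde G_\lambda$ from the final rounded state. It has the required accuracy if $\eta'$ is a small constant times $\eta\tau$.

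The states form an acyclic graph of size $f(\delta)\,\mathrm{poly}(|I|)$. Connect a state to the sink, with weight $\tilde G_\lambda$, when its large players fit the label. Source-to-sink paths then correspond to the pairs $(\lambda,C)$, and (2) is a linear program in the arc flows. We solve it and decompose the flow into paths.

The number of labels depends only on $\delta$. A mixed integer program with $Q$ integer variables can be solved in time $f(Q)$ times a polynomial in its size (Lenstra, 1983). This gives the last claim. ∎

### A.4 Merging types

**Lemma A.4 (Second-order merging).** *Let $I$ be standardized, with $n\ge n_0$ arms and feasible counts $\mathbf n$. The averaged instance $\bar I$ built in Step 2 has the following properties.*

1. *It has at most $n/4$ types.*
2. *It comes with a feasible solution of score at least $\mathrm{LP}(I,\mathbf n)-\mathcal O(n\delta h^2)$.*
3. *Any assignment of $\bar I$ converts efficiently into one of $I$, losing $\mathcal O(n\delta h^2)$.*

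*Proof.* Let $y$ be the optimum given by Lemma A.3, so that $G(y)\ge\mathrm{LP}(I,\mathbf n)-2n\eta$. Since $h\ge1/n$, we have $\eta\le2\delta\sigma h^2$ for every scale $\sigma$.

**Slopes are almost monotone.** Let $(\alpha_\lambda,\pi_a)$ be an optimal dual solution. Then
$$
\alpha_\lambda+\sum_aC(a)\pi_a\ge\tilde G_\lambda(C),
$$
with equality when $y_{\lambda,C}>0$. Moreover $\pi_a=0$ for every unsaturated type.

Let $a,a'$ be used types of the same class, of scale $\sigma$, and put $\Delta=x_{a'}-x_a$. In a configuration $C$ of the support of $y$, replace one occurrence of $a$ by $a'$. The result $C'$ is a configuration fitting the same label, so
$$
\pi_{a'}-\pi_a\ge G_\lambda(C')-G_\lambda(C)-2\eta .
$$
Now $F$ is affine in the replaced vector, and the penalty has a $2\kappa$-Lipschitz derivative. Averaging over the occurrences of $a$ gives
$$
\pi_{a'}-\pi_a\ge\langle s_a,\Delta\rangle-\kappa\|\Delta\|^2-2\eta. \tag{3}
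$$
Put $w_a=x_a/(\delta\sigma)$ and $t_a=s_a+2\kappa x_a$. Adding (3) to the same inequality with $a$ and $a'$ exchanged yields
$$
\langle t_{a'}-t_a,\,w_{a'}-w_a\rangle\ge-\frac{4\eta}{\delta\sigma}\ge-8h^2 .
$$
Consequently,
$$
\|w_{a'}-w_a\|^2+\|t_{a'}-t_a\|^2\le\|(w_{a'}+t_{a'})-(w_a+t_a)\|^2+16h^2 .
$$
The algorithm groups types according to the grid cell of $w_a+t_a$. Two types of the same group therefore satisfy
$$
\|x_{a'}-x_a\|=\mathcal O(\delta\sigma h),\qquad\|s_{a'}-s_a\|=\mathcal O(h). \tag{4}
$$

**Number of groups.** Within a class, the points $w_a+t_a$ lie in a set of diameter $\mathcal O(1)$. As $h\le1$, there are $\mathcal O(h^{-D}\delta^{-1}\log n)$ groups in all. This is at most $n/4$ when $c_1$ is large enough.

**Score after averaging.** Let $\bar x$ and $\bar\pi$ be the mean vector and the mean price of a group, weighted by the multiplicities. Classes are convex, so replacing each vector by its group mean maps $y$ to a feasible solution for $\bar I$.

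By (4), the items of a configuration move by $\mathcal O(\delta h)$ in total. Lemma A.1(2) shows that the score changes by
$$
\sum_{\text{groups}}\ \sum_{a\in\text{group}}U_a\langle s_a,\bar x-x_a\rangle+\mathcal O(n\delta^2h^2).
$$
For $a,a'$ in one group, apply (4) and then (3) with the roles exchanged:
$$
\langle s_a,x_{a'}-x_a\rangle\ge\langle s_{a'},x_{a'}-x_a\rangle-\mathcal O(\delta\sigma h^2)\ge\pi_{a'}-\pi_a-\mathcal O(\delta\sigma h^2).
$$
Averaging over $a'$ gives $\langle s_a,\bar x-x_a\rangle\ge\bar\pi-\pi_a-\mathcal O(\delta\sigma h^2)$.

In every group, $\sum_aU_a(\bar\pi-\pi_a)=0$. Indeed, $U_a=b_a$ throughout a saturated group, and all prices vanish in an unsaturated one. Since $\sum_aU_a\sigma_a\le2n$, the score decreases by at most $\mathcal O(n\delta h^2)$.

**Undoing the averaging.** Take an assignment of $\bar I$. For each group, list its averaged items, including the unassigned ones, and match them to the original items by a cyclic shift. Over all shifts, each position receives the vector $\bar x$ on average. So some shift makes the group's contribution to the first-order change of the value nonnegative.

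Choose such a shift in every group. By Lemma A.1(2) and (4), the value decreases by at most $\mathcal O(\delta^2h^2)$ per arm. Discarded players remain unassigned. ∎

**Lemma A.5 (Halving).** *Consider a feasible solution of (2) with $n$ arms and at most $n/4$ types. One can efficiently find a feasible solution $y$, of no smaller score, whose fractional parts sum to at most $n/2$.*

*Proof.* Take an optimal vertex of the program restricted to the given support. Suppose it has $r$ non-integer coordinates. These are positive, so once the other coordinates are fixed, they are determined by the tight type and label constraints. Each $n_\lambda$ is an integer, so a label that involves one non-integer coordinate involves at least two. Hence $r\le n/4+r/2$, that is, $r\le n/2$. ∎

The integer part of $y$ uses no type more than $b_a$ times, so it is a partial assignment. Its value is at least its score, because $F\ge G_\lambda$. The fractional part is feasible for the remaining items and the remaining counts, which are still integers.

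### A.5 The last arms when $D=1$

**Lemma A.6.** *Let $D=1$ and let $\kappa$ be a large enough absolute constant. From a feasible solution $y$ with $n$ arms and integer counts, one can efficiently compute an assignment of value at least $G(y)-\mathcal O(n\delta^2)$.*

*Proof.* For each label with $n_\lambda>0$, let $\bar m_\lambda$ be the average of $m(C)$ under the weights $y_{\lambda,C}/n_\lambda$. Call the arm and the large players $L$ of a configuration its *main items*. With $m=m(C)$, Lemma A.1(3) gives
$$
F(C)=\theta e^{-m}\big(z(L)+mq(L)\big)+\mathcal O(\delta^2).
$$
Expand this expression to first order at the point where $m=\bar m_\lambda$ and each main item $a$ sits at the left endpoint $x_a^-$ of its class. The main items move by at most $3\delta$ in total, so
$$
\Big|F(C)-A_\lambda-\sum_{a\text{ main}}g_{\lambda,a}(x_a-x_a^-)-g_\lambda(m-\bar m_\lambda)\Big|\le c_2\big(\delta^2+(m-\bar m_\lambda)^2\big). \tag{5}
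$$
Here $A_\lambda$ and $g_\lambda$ depend only on $\lambda$, and $g_{\lambda,a}$ depends only on $\lambda$ and the class of $a$. The constant $c_2$ does not depend on $\kappa$. Inequality (5) holds for any arm and players that fit $\lambda$ and have $m\le3$.

Sum (5) with the weights $y$. The terms linear in $m$ cancel. Since the mean minimizes the squared deviation,
$$
\sum_Cy_{\lambda,C}(m-\bar m_\lambda)^2\le\sum_Cy_{\lambda,C}(m-m_\lambda)^2\le\sum_Cy_{\lambda,C}\Big(2\delta^2+2\big(|m-m_\lambda|-\delta\big)_+^2\Big).
$$
For $\kappa\ge2c_2$, the penalty absorbs the last term. We obtain
$$
G(y)\le\sum_\lambda n_\lambda A_\lambda+W+3c_2n\delta^2,\qquad
W=\sum_{\lambda,C}y_{\lambda,C}\sum_{a\text{ main}}g_{\lambda,a}(x_a-x_a^-).
$$

Now create $n_\lambda$ templates for each label, each with one slot for every main item that the label prescribes. Give weight $g_{\lambda,a}(x_a-x_a^-)$ to placing item $a$ in a slot of its class. The solution $y$ induces a fractional matching of weight $W$ that fills every slot. Bipartite matching polytopes are integral, so we can find an integral matching that fills every slot and has weight at least $W$.

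By (2), $\sum_\lambda n_\lambda\bar m_\lambda$ is at most the total load of the small players. Lemma A.1(4) gives each template a set of small players with load within $2\delta^2$ of $\bar m_\lambda$. By (5), the resulting assignment has value at least $\sum_\lambda n_\lambda A_\lambda+W-\mathcal O(n\delta^2)$. ∎

### A.6 Proof of Theorem 3.1

Arms of mean zero do not change $V^*$. By Lemma A.1(1), some optimal assignment has all loads at most $1$. Each of its arms is then a configuration that fits some label with zero penalty. By Lemmas A.2 and A.3, the counts chosen in Step 1 have LP value at least $V^*-\mathcal O(1/n_0)$.

By Lemmas A.2, A.4 and A.5, an iteration with $n$ arms leaves at most $n/2$ arms. Including its later reversal, it costs
$$
\mathcal O\Big(n\delta h^2+\frac1n\Big)=\mathcal O\Big(\delta n\Big(\frac{\log n}{\delta n}\Big)^{2/D}\Big).
$$

If $D\ge3$, then $\delta=1$ and these costs are dominated by a geometric series of sum $\mathcal O(K^{1-2/D}\log^{2/D}K)$. If $D=2$, each of the $\mathcal O(\log K)$ iterations costs $\mathcal O(\log K)$. In both cases, leaving fewer than $n_0$ arms empty costs $\mathcal O(1)$.

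If $D=1$, an iteration costs $\mathcal O(\log^2n/(\delta n))$, and every iteration has $n\ge n_0=\delta^{-3/2}$. We apply Lemma A.6 to the last fractional part. The total loss is
$$
\mathcal O\Big(\frac{\log^2n_0}{\delta n_0}+n_0\delta^2\Big)=\mathcal O\big(\sqrt\delta\,\log^2(1/\delta)\big).
$$
This is at most $\varepsilon$ for some $\delta$ that depends only on $\varepsilon$.

There are logarithmically many iterations, and each is efficient. An averaging step multiplies the common denominator of the vectors by at most the product of the group sizes, so all bit lengths remain polynomial. ∎

## B Proof of Theorem 4.1

The following form of 3-Partition is NP-hard (Garey and Johnson, 1979, after centering the numbers). We are given integers $a_1,\dots,a_{3\ell}$ with sum zero and $|a_j|\le B=\mathrm{poly}(\ell)$. We must decide whether they can be partitioned into $\ell$ triples of sum zero.

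**Prices and arms.** Let $x^\circ=(0.3,0,\dots,0)$ and $\theta^\circ=(1/2,0,\dots,0)$. When an arm $\theta$ carries three players with the same vector $x$, of first coordinate $p$, the gradient of $F$ with respect to one of them is $J(x)\theta$, where
$$
J(x)=(1-p)^2\,\mathrm{Id}-2(1-p)\,(1,0,\dots,0)^\top x^\top .
$$
The matrix $J(x^\circ)=\mathrm{diag}(0.07,0.49,\dots,0.49)$ is invertible.

Choose an integer $H$ such that the Hessian of $F$ in the three player vectors always has operator norm at most $H-2$. Define
$$
\pi(x)=0.005+\langle J(x^\circ)\theta^\circ,x-x^\circ\rangle+\frac H2\|x-x^\circ\|^2,\qquad\theta(v)=J(v)^{-1}\nabla\pi(v).
$$
The map $\theta(\cdot)$ is continuous near $x^\circ$, and $\theta(x^\circ)=\theta^\circ$. The *profit* of a list $L$ on the arm $\theta(v)$ is
$$
\Psi_v(L)=F(\theta(v),L)-\sum_{x\in L}\pi(x),
$$
and we write $\Psi_v^*=\Psi_v(v,v,v)$.

At $v=x^\circ$, lists of $0,1,2,3$ copies of $x^\circ$ have profits $0,\ 0.145,\ 0.2,\ 0.2055$. By continuity, there is a rational $r\in(0,0.01]$ such that, for $v$ and all players in the cube $x^\circ+[-r,r]^D$:

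- prices are positive, $\theta(v)\in[-1,1]^D$, and all means lie in $[1/4,3/4]$;
- every list of at most two players has profit at most $\Psi_v^*-0.005$.

On triples, $\Psi_v$ has zero gradient at $(v,v,v)$, and its Hessian lies between $-2H\,\mathrm{Id}$ and $-2\,\mathrm{Id}$. Hence
$$
\Psi_v^*-H\sum_{j=1}^3\|x_j-v\|^2\le\Psi_v(x_1,x_2,x_3)\le\Psi_v^*-\sum_{j=1}^3\|x_j-v\|^2. \tag{6}
$$

**The instance.** Fix an integer $N\ge1$ and put $h=r/N$. The *sites* are the $N^D$ points $v\in x^\circ+h\{0,\dots,N-1\}^D$. Write $v=p_vu_v$, where $p_v$ is the first coordinate of $v$.

Site $v$ owns $\ell$ arms with vector $\theta(v)$. It also owns $3\ell$ players with vectors $x_{v,j}=p_{v,j}u_v$, where
$$
p_{v,j}=\tfrac23-\big(\tfrac23-p_v\big)e^{\omega a_j},\qquad\omega=\frac{h}{c_3\ell B}.
$$
Since $\|x_{v,j}-v\|=\mathcal O(\omega B)$, we can choose the constant $c_3$ so that
$$
3\omega B\le1,\qquad\|x_{v,j}-v\|\le h/2,\qquad3\ell H\|x_{v,j}-v\|^2\le h^2/8. \tag{7}
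$$
This instance has dimension $D$ and $K=\ell N^D$ arms.

**One site.** For three players, the probability that exactly one is active equals
$$
\frac89-\frac{p_1+p_2+p_3}3-3\prod_{j=1}^3\Big(\frac23-p_j\Big),
$$
as expanding the product shows. The players of site $v$ all have the same mean $\mu_v=\langle\theta(v),u_v\rangle$ on its arms. If they are placed on these arms in triples whose $a_j$ sum to $Y_1,\dots,Y_\ell$, the value is
$$
\mu_v\Big(\frac{8\ell}9-\frac13\sum_jp_{v,j}-3\big(\tfrac23-p_v\big)^3\sum_{k=1}^\ell e^{\omega Y_k}\Big).
$$
Let $V_v$ be this expression with all $Y_k=0$. If the 3-Partition instance has a solution, then $V^*\ge\sum_vV_v$.

Suppose now that it has none. We always have $\sum_kY_k=0$, and $e^s\ge1+s+s^2/3$ for $|s|\le1$. Since some $Y_k$ is a nonzero integer, every such placement has value at most $V_v-c_4\omega^2$, for a constant $c_4>0$.

**Mixing sites does not help.** Still supposing that there is no solution, take an optimal assignment with loads at most $1$. It has at most three players per arm. We claim that the total profit of the arms of each site $v$ is at most
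$$
V_v-c_4\omega^2-\sum_j\pi(x_{v,j}). \tag{8}
$$
We have just shown this when each of these arms carries three players of $v$.

Otherwise, one of the arms carries at most two players, or carries a player of another site, who is at distance at least $h/2$ from $v$. By (6) and the choice of $r$, the total profit is then at most $\ell\Psi_v^*-h^2/4$. By (6) and (7), any placement of the site's own players in triples has total profit at least $\ell\Psi_v^*-h^2/8$. That profit is itself bounded by (8), which proves the claim.

Prices are positive, so the value of the assignment is at most its total profit plus the prices of all players. Summing (8) over the sites gives
$$
V^*\le\sum_vV_v-\Gamma,\qquad\Gamma=c_4N^D\omega^2=\Omega\Big(\frac{N^{D-2}}{(\ell B)^2}\Big).
$$

**Choice of parameters.** If $D\ge2$, then $\Gamma\ge K^{1-2/D}/\mathrm{poly}(\ell)$. Taking $N$ to be a large fixed power of $\ell$ gives $\Gamma\ge K^{e_D-\gamma/2}$. If $D=1$, take $N=1$ and add arms of mean zero until $K$ is a large fixed power of $\ell$. This gives the same inequality.

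The means are rational. For fixed means, $V$ is $1$-Lipschitz in each $p_i$. We can therefore round the $p_{v,j}$ to $\mathcal O(\log K)$ bits, and compute the threshold $\sum_vV_v-\Gamma/2$, with total error at most $\Gamma/10$. For large $\ell$, an assignment with loss $\mathcal O(K^{e_D-\gamma})$ exceeds this threshold exactly when the 3-Partition instance has a solution. This proves the first claim.

For the second claim, simulate the learner with Bernoulli rewards. After polynomially many rounds, its expected average regret is $\mathcal O(K^{e_D-\gamma})$. By Markov's inequality, with probability at least $3/4$ one of the assignments it plays has loss $\mathcal O(K^{e_D-\gamma})$. Accepting when some played assignment exceeds the threshold puts 3-Partition in RP. ∎

## C Proof of Proposition 3.2

### C.1 Dimension $D\ge2$

Ignore the players with $p_i<1/M$. Removing a player never hurts the others, so this lowers $V^*$ by at most $1$.

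Put each remaining player alone on each arm for $\lceil M^2K^2\log(2MK^2)\rceil$ rounds. Let $\hat\mu_{ik}$ be her average reward divided by $p_i$ and clipped to $[0,1]$. By Hoeffding's inequality, with probability at least $1-1/K$, all estimates are within $1/K$ of the true means.

For each $D$-tuple of players, repetitions allowed, form $\hat\theta_k$ from the estimates as in (1). Then, by linear programming, choose each $\hat u_i\in\{1\}\times[-1,1]^{D-1}$ to minimize $\max_k|\langle\hat\theta_k,\hat u_i\rangle-\hat\mu_{ik}|$. Keep the tuple with the smallest maximal error.

On the event above, the tuple used in (1) has error at most $2D/K$. So the fitted means are within $(2D+1)/K$ of the true ones, and the value of every assignment is estimated within $2D+1$. Run Slope Averaging on the fitted instance and play its output from then on.

Exploration costs $\mathrm{poly}(M,K)$. Since $V^*\le K$, the failure event costs at most $1$ per round in expectation. Theorem 3.1 gives the claim. ∎

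### C.2 Dimension $D=1$

Fix a computable sequence $\varepsilon_t\downarrow0$ that decreases slowly enough for $f(\varepsilon_t)$ to be $\mathcal O(t)$. Write $\mu_k$ for the common means and put $L_t=\log(Kt)$.

Let $N_k(t)$ be the number of rewards observed on arm $k$ before round $t$, and $\hat\mu_k(t)$ their average. The index of arm $k$ is $\min(1,\hat\mu_k(t)+\sqrt{3L_t/N_k(t)})$, rounded up to a multiple of $1/t$. It equals $1$ if $N_k(t)=0$. At round $t$, play the output of Slope Averaging on these indices, with accuracy $\varepsilon_t$.

Let $E_t$ be the event that $|\hat\mu_k(t)-\mu_k|\le\sqrt{3L_t/N_k(t)}$ for all sampled arms. Hoeffding's inequality and a union bound show that $E_t$ fails with probability at most $2(Kt)^{-5}$. Let $\phi_k(t)$ be the conditional probability that exactly one player is active on arm $k$ at round $t$. On $E_t$ the indices dominate the means, so
$$
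V^*-V(S(t))\le\varepsilon_t+\sum_k\phi_k(t)\min\Big(1,\,5\sqrt{L_t/N_k(t)}\Big). \tag{9}
$$

**Uniform bound.** The counter $N_k$ increases at round $t$ with conditional probability $\phi_k(t)$. The expected contribution of arm $k$ to the sum of (9) over $t\le T$ is therefore at most $1+5\sum_{j\le T}\sqrt{L_T/j}$. This gives the first bound.

**Logarithmic regret.** Let $\Delta$ be the smallest positive loss of an assignment. If there is none, the regret is zero. Let $\phi$ be the smallest positive value that $\phi_k(t)$ can take. Choose $t_0$ with $\varepsilon_{t_0}\le\Delta/2$, and put $A=(10K/\Delta)^2$.

Call a round $s\le t$ *$t$-useful* if some arm has $\phi_k(s)>0$ and $N_k(s)\le AL_t$. By (9), every suboptimal round $s\in[t_0,t]$ at which $E_s$ holds is $t$-useful.

A $t$-useful round increments a counter of value at most $AL_t$ with conditional probability at least $\phi$. There can be at most $K(AL_t+1)$ such increments. The expected number of $T$-useful rounds is thus at most $K(AL_T+1)/\phi$, and the regret is $\mathcal O(\log T)$.

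**Constant regret.** Suppose that every optimal assignment uses all the arms. Then an optimal round has $\phi_k>0$ for every $k$, since otherwise arm $k$ could be emptied without loss.

Suppose that round $t\ge2t_0$ is suboptimal and that $E_s$ holds for all $s\in[t/2,t]$. By (9), some arm has $N_k(t)\le AL_t$. This arm makes every optimal round of $[t/2,t]$ $t$-useful, and the suboptimal rounds of this interval are $t$-useful as well. So there are at least $t/2$ such rounds, an event of probability at most
$$
\mathbb P\big(\mathrm{Bin}(\lceil t/2\rceil,\phi)\le K(AL_t+1)\big).
$$
This probability decays exponentially in $t$. The probability that some $E_s$ with $s\in[t/2,t]$ fails is $\mathcal O(t^{-4})$. Both are summable, so the expected number of suboptimal rounds is finite. ∎
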